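\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,hyperref}
\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{lemma}[theorem]{\bf Lemma}
\newtheorem{proposition}[theorem]{\bf Proposition}
\newtheorem{definition}[theorem]{\bf Definition}
\newenvironment{proof}{\noindent{\em Proof:}}{\hfill$\Box$\vspace{2ex}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Lop}{\mathsf{L}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}

\title{Noisy phaseless sampling for long real Gaussian bandlimited signals: a sharp spectral jump threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine when an arbitrarily long real bandlimited Gaussian signal can be recovered, up to one global sign, from noisy unsigned samples. The signal has independent standard Gaussian coefficients with respect to the integer shifts of a generator $\varphi$, where $\widehat\varphi$ is piecewise $C^2$ and supported in $[-1/2,1/2]$. It is sampled on a regular grid of density $m>2$, and Gaussian noise of variance $\sigma^2$ is added before the signs are lost. The answer depends only on
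$\chi(\varphi)=\pi^{-2}\sum_{\xi>0}\log^2(|\widehat\varphi(\xi+)|/|\widehat\varphi(\xi-)|)$, the sum being over the jumps of $|\widehat\varphi|$. If $\chi(\varphi)>1$, the optimal mean square error per unit length, in the limit of infinite duration, is asymptotic as $\sigma\to0$ to the error with all signs observed. If $\chi(\varphi)\le1$, then at every positive noise level no estimator beats the zero function in that limit. Thus the sinc generator is stable, no continuous spectrum is, and a single pair of jumps suffices exactly when its amplitude ratio exceeds $e^\pi$, about $27.3$ dB. For Gaussian coefficients we also prove failure for all bounded compactly supported generators, and for complex signals whenever the generator has Bessel shifts and decays like $1/|x|$.
\end{abstract}

\begin{IEEEkeywords}
Phaseless sampling, shift-invariant space, stability to noise, Toeplitz determinant, multiscale decoding, phase transition.
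\end{IEEEkeywords}

\section{Introduction}

In phase retrieval one observes only the magnitudes of linear measurements of a signal, so a unimodular factor is necessarily left free. When the measurements are point values, the problem is called \emph{phaseless sampling} (PLS).

Li and Sun \cite{LS} studied PLS in the shift-invariant space (SIS) of a compactly supported generator. Under a generalized Haar condition, they recover a nonseparable causal signal almost surely from three random samples per unit interval, or two in the real case. Their decoder is recursive, so an error is inherited by all later coefficients. Their experiments suggest that real signals tolerate noise better than complex ones, but they give no stability theorem. This raises the question studied here: \emph{at a fixed noise level, can any decoder keep one sign, or one phase, along an arbitrarily long signal?}

\subsection{Related work}

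Without noise, Thakur \cite{Th} proved that real bandlimited functions are determined up to sign by unsigned samples above twice the Nyquist rate. See \cite{CCSW,Gr} for other generators.

With noise, the general results are negative. Phase retrieval from frame coefficients is never uniformly stable in infinite dimensions \cite{CCD,AG}. For the sinc generator, the worst-case stability constant grows exponentially with the number of coefficients \cite{CCD}. Lower bounds for locally supported measurements appear in \cite{IMP}. Positive results allow different phases on different regions \cite{ADGY}, or concern other classes, such as spans of independent random variables \cite{ADRT}.

The closest statistical work is that of Abbe, Massouli\'e, Montanari, Sly and Srivastava \cite{AMMSS}; see also \cite{GS}. They observe noisy relative signs or phases of neighbouring sites of $\Z^d$. At small noise, signs can be recovered over long distances for $d\ge2$, and phases for $d\ge3$. On the line, neither can. We show that for PLS on the line the sign can nevertheless survive, and we find the exact condition. We know of no earlier result of this kind.

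\subsection{Motivation}

\subsubsection{Fast decay and complex phases rule out stability}

Let $\mathbb K=\R$ or $\mathbb C$, and let $\varphi:\R\to\mathbb K$ be a nonzero function in $L^2$. Our signals are
\begin{equation}\label{signal}
f(x)=\sum_{k\in\Z}c_k\varphi(x-k),
\end{equation}
where the $c_k$ are independent standard Gaussian variables in $\mathbb K$. At noise level $\sigma$, define
\begin{equation}\label{risk}
R(\sigma,T)=\inf_{g}\frac1T\,\E\min_{\zeta\in\mathbb K,\,|\zeta|=1}\int_0^T|g-\zeta f|^2,
\end{equation}
where $g$ ranges over all estimators based on the samples in $[0,T]$. We say that PLS is \emph{stable} if $\lim_{\sigma\to0}\limsup_{T\to\infty}R(\sigma,T)=0$. We say that it \emph{fails at $\sigma$} if $R(\sigma,T)\to\|\varphi\|_2^2$, even when $g$ may use the samples on all of $\R$. This limit is the error of $g=0$.

Given data $Y$, a \emph{replica} of a random sequence $\xi$ is a sequence $\xi'$ drawn from the conditional law of $\xi$ given $Y$, conditionally independently of $\xi$. Put
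\[
q_n=\frac1n\sum_{0\le j<n}\xi_j\overline{\xi'_j},\qquad
q_n'=\frac1n\sum_{3n\le j<4n}\xi_j\overline{\xi'_j}.
\]
If $(\xi,Y)$ is stationary and $\xi$ is Gaussian, the mean ergodic theorem shows that $q_n$ and $q_n'$ have a common limit $q$ in $L^2$. We call $q$ the \emph{overlap}.

\begin{lemma}\label{overlap}
Let $(\xi,Y)$ be stationary, with $\xi$ centered Gaussian of bounded spectral density. Suppose that $f=\W\xi+f^\perp$, where $\W\xi=\sum_j\xi_j\Phi(\cdot-j/m)$ defines a bounded map $\ell^2\to L^2$. Suppose that $f^\perp$ is centered, is independent of $(\xi,Y)$, and has a bounded covariance operator. If $q=0$ almost surely, then PLS from $Y$ fails.
\end{lemma}
\begin{proof}
Since $\min_\zeta\|g-\zeta f\|^2\ge\|f\|^2-|\langle f,g/\|g\|\rangle|^2$ in $L^2[0,T]$, it suffices to show that $\E|\langle f,g\rangle|^2=o(T)$, uniformly over $Y$-measurable unit vectors $g$. The term $f^\perp$ contributes $O(1)$. Let $n=\lfloor mT\rfloor$ and $S=[0,n)\cap\Z$. As $\Phi\in L^2$,
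\begin{equation}\label{outside}
\E\|\W(\one_{S^c}\xi)\|^2_{L^2[0,T]}\le C\sum_{j\notin S}\int_0^T|\Phi(x-j/m)|^2dx=o(T).
\end{equation}
The remaining term contributes at most $\|\W\|^2\,\E\|\Sigma\|_{HS}$, where $\Sigma=(\E[\xi_i\overline{\xi_j}\mid Y])_{i,j\in S}$. Finally, $\E\|\Sigma\|_{HS}^2=n^2\E|q_n|^2=o(n^2)$.
\end{proof}

The next theorem covers the sampling scheme and noise model of \cite{LS}, for every bounded compactly supported generator. It adapts the relative entropy proof of the Mermin--Wagner theorem \cite{FP}.

\begin{theorem}\label{nogo}
Suppose that the integer shifts of $\varphi$ form a Bessel sequence and $|\varphi(x)|\le C(1+|x|)^{-\alpha}$. Assume $\alpha>1$ if $\mathbb K=\R$, and $\alpha\ge1$ if $\mathbb K=\mathbb C$. Sample \eqref{signal} at $m$ points in each unit interval, with patterns that are i.i.d.\ across intervals and independent of the signal and noise. Let the data be the locations $x$ together with either $|f(x)|+\sigma\varepsilon_x$ or $|f(x)+\sigma\varepsilon_x|$. Here the $\varepsilon_x$ are independent standard Gaussian variables in $\R$ or $\mathbb K$, respectively. Then PLS fails at every $\sigma>0$, for every $m$.
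\end{theorem}
\begin{proof}
In the real case let $u=-1$ on $[0,n]$ and $u=1$ elsewhere. In the complex case let $u=e^{i\theta}$, where $\theta=\pi$ on $[0,n]$, $\theta=0$ outside $[-n,2n]$, and $\theta$ is linear in between. The sequence $c^u=(u(k)c_k)_k$ has the law of $c$.

Let $c'$ be a replica of $c$. The law of each observation depends on $f(x)$ only through $|f(x)|$. Hence the relative entropy of the law of $(c^u,Y,c')$ with respect to that of $(c,Y,c')$ is at most
\[
\sigma^{-2}\,\E\sum_{x,k}|u(k)-u(x)|^2|\varphi(x-k)|^2 .
\]
The sum is at most $Cm\sum_{d\ge1}d^{1-2\alpha}$ in the real case, and $Cm\sum_{d\ge1}d^{-2}\min(d^2/n,n)$ in the complex case. Both are bounded in $n$.

The event $\Re(q_n\overline{q_n'})<-\epsilon$ has probability tending to zero. By the entropy bound, this remains true with $c^u$ in place of $c$. That replacement reverses $q_n$ and preserves $q_n'$. Hence $P(|q|^2>\epsilon)=0$ for all $\epsilon>0$. Apply Lemma \ref{overlap} with $\xi=c$, $\Phi=\varphi$, unit spacing and $f^\perp=0$.
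\end{proof}

\subsubsection{New perspective: jumps of the spectrum}

Theorem \ref{nogo} leaves open real generators that decay like $1/|x|$. This is the decay of the sinc function, and it is caused by jumps of the Fourier transform $\widehat\varphi(\xi)=\int\varphi(x)e^{-2\pi ix\xi}dx$. Below, \emph{piecewise $C^2$} means $C^2$ up to the endpoints on each of finitely many intervals.

\begin{definition}
A nonzero real generator $\varphi$ is \emph{admissible} if $\widehat\varphi$ is piecewise $C^2$ and supported in $[-1/2,1/2]$. Its \emph{jump index} is
\[
\chi(\varphi)=\frac1{\pi^2}\sum_{\xi>0}\log^2\frac{|\widehat\varphi(\xi+)|}{|\widehat\varphi(\xi-)|}\in[0,\infty].
\]
The sum is over the jumps of $|\widehat\varphi|$. A jump to or from zero contributes $\infty$.
\end{definition}

From now on $\varphi$ is admissible, $\mathbb K=\R$, and $m>2$ is a real number. The data are
\begin{equation}\label{data}
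y_j=|z_j|,\qquad z_j=f(j/m)+\sigma\varepsilon_j,\qquad j\in\Z,
\end{equation}
with independent standard Gaussian noise. Both $f$ and $z$ are stationary. The spectral density of $z$ on $[-1/2,1/2)$ is $F_\sigma(\omega)=m|\widehat\varphi(m\omega)|^2+\sigma^2$. For an even positive symbol $F$, put
\[
\chi[F]=\frac1{4\pi^2}\sum_{0<\omega<1/2}\log^2\frac{F(\omega+)}{F(\omega-)},\qquad \chi_\sigma=\chi[F_\sigma].
\]
Then $\chi_\sigma\uparrow\chi(\varphi)$ as $\sigma\downarrow0$, strictly unless $\chi(\varphi)=0$.

If the signs of $z$ are observed, the optimal estimate of $f$ is the Wiener filter
\[
\W z=\sum_jz_j\Phi(\cdot-j/m),\qquad \widehat\Phi=\frac{|\widehat\varphi|^2}{m|\widehat\varphi|^2+\sigma^2}.
\]
We have $\|\W\|^2\le1/m$. The error $f^\perp=f-\W z$ is independent of $z$ and has a bounded covariance operator. Its variance is
\[
R_0(\sigma)=\int\frac{\sigma^2|\widehat\varphi|^2}{m|\widehat\varphi|^2+\sigma^2}\,d\xi\sim\frac{\sigma^2}{m}\,|\{\widehat\varphi\ne0\}|\qquad(\sigma\to0).
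\]

\subsection{Typical generators}

The sinc function has $\chi=\infty$. Every admissible generator with continuous $\widehat\varphi$ has $\chi=0$, however steep its roll-off. If $|\widehat\varphi|$ has one pair of jumps, with ratio $r>1$, then $\chi=\pi^{-2}\log^2r$. This exceeds $1$ exactly when $r>e^\pi$.

\subsection{Contributions}

Our main result is the following dichotomy, which includes the critical case.

\begin{theorem}\label{main}
Let $\varphi$ be admissible and $m>2$, and consider the real Gaussian model \eqref{signal}, \eqref{data}. Then PLS is stable if and only if $\chi(\varphi)>1$. More precisely:

(i) If $\chi(\varphi)>1$, there are $\sigma_0,C>0$, depending on $\varphi$ and $m$, such that for $0<\sigma<\sigma_0$,
\[
R_0(\sigma)\le\liminf_{T\to\infty}R(\sigma,T)\le\limsup_{T\to\infty}R(\sigma,T)\le R_0(\sigma)+C\sigma^{9/4}.
\]

(ii) PLS fails at every $\sigma>0$ with $\chi_\sigma<1$. In particular, if $\chi(\varphi)\le1$, it fails at every $\sigma>0$.
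\end{theorem}

The upper bound in (i) also holds for the data $|f(j/m)|+\sigma\varepsilon_j$, with the noise model of \cite{LS}. Indeed, their absolute values have the form \eqref{data} with noise $\varepsilon_j\sgn f(j/m)$. We prove (ii) only for \eqref{data}.

\subsection{Highlights}

\subsubsection{A phase transition for the sinc generator}
For the sinc function, PLS fails whenever $1+m/\sigma^2<e^{2\pi}$. At small noise it is asymptotically as accurate as sampling with signs, despite the exponential worst-case instability in \cite{CCD}. With complex coefficients the same generator fails at every noise level and every integer density, by Theorem \ref{nogo}.

\subsubsection{Why the threshold is one}
Two adjacent blocks of $n$ samples of $z$ share $\chi_\sigma\log n+O(1)$ nats of information. Locating a sign error among $n$ positions takes $\log n$ nats. The theorem says that this comparison is exact.

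A similar balance governs the Ising chain with inverse-square interaction \cite{Tho,FS,ACCN}, and that analogy guided us. Here the couplings between the unknown signs are dependent and have both signs, and we use no theorem about that chain. Multiscale sign recovery appears in \cite{AMMSS}, and recursions for Bhattacharyya parameters are familiar from coding theory \cite{Ar}. The converse borrows the truncated second moment method from Gaussian multiplicative chaos \cite{Be}.

\subsection{Organization}
Section \ref{pos} constructs the decoder and proves Theorem \ref{main}(i). Section \ref{neg} proves (ii). Section \ref{conc} concludes, and the Appendix proves four lemmas.

\section{Stable PLS above the threshold}\label{pos}

Intervals of indices are intervals of $\Z$. We write $\Lop(F)$ for the convolution operator on $\ell^2(\Z)$ with symbol $F$, $A_J$ for the compression of $A$ to $J$, and $\|A\|_1$ for the trace norm. Thus $K=\Lop(F_\sigma)$ is the covariance of $z$. For a random variable, $\|\cdot\|_p$ is the $L^p$ norm. For a random sequence $w$, put
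\[
\|w\|_{(p)}=\sup\big\{\|\langle w,\psi\rangle\|_p:\ \psi\text{ deterministic and finitely supported},\ \|\psi\|_{\ell^2}=1\big\}.
\]
In this section $\sigma<1$, and constants do not depend on $\sigma$.

\subsection{Preliminary on Toeplitz operators and Gaussian vectors}

\begin{lemma}\label{toep}
Let $F$ be even and piecewise $C^2$ on the circle, and let $J$ be a nonempty finite interval.

(a) If $\inf F>0$, then $\log\det\Lop(F)_J=|J|\int\log F+2\chi[F]\log|J|+O_F(1)$.

(b) If $\operatorname{dist}(J,E)\ge D\ge|J|$, then $\|\one_J\Lop(F)\one_E\|_1\le C_F(|J|/D)^{1/2}$. Adding a constant to $F$ does not change $C_F$.
\end{lemma}
\begin{proof}
See Section \ref{A1}.
\end{proof}

We use the following inequality \cite[Theorem 1]{CDP}. Let $X_1,\dots,X_d$ be jointly Gaussian centered vectors whose joint covariance is at most $p$ times its block diagonal part. Then, for $h_i\ge0$,
\begin{equation}\label{holder}
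\E\prod_ih_i(X_i)\le\prod_i\|h_i(X_i)\|_p .
\end{equation}
Since $K\ge\sigma^2$, this applies with $p=1+\rho$ to restrictions of $z$ to disjoint sets, provided the off-diagonal part of their covariance has norm at most $\rho\sigma^2$.

\begin{lemma}\label{mz}
Let $p\ge2$ and $L\ge1$. Let $X_v$, for finitely many $v\in\Z$, be centered functions of $(z_j)_{|j-vL|\le3L}$. Then
\[
\Big\|\sum_vX_v\Big\|_p\le C_p\,\sigma^{-1}\Big(\sum_v\|X_v\|_p^2\Big)^{1/2}.
\]
\end{lemma}
\begin{proof}
See Section \ref{A2}.
\end{proof}

We discard samples whose signs are unreliable. Put $\widetilde z_j=z_j\one\{|z_j|>\sigma^{3/4}\}$ and $\widetilde y=|\widetilde z|$. Inequality \eqref{holder} holds for single coordinates with the bounded exponent $\|K\|/\E z_0^2$. The variables $\widetilde z_j-z_j$ are symmetric and bounded by $\sigma^{3/4}$. Hoeffding's lemma therefore gives $\E e^{\langle\widetilde z-z,\psi\rangle}\le\exp(C\sigma^{3/2}\|\psi\|^2)$. Together with the bounded density of $z_0$, this yields
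\begin{equation}\label{thresh}
\|\widetilde z-z\|_{(p)}\le C_p\sigma^{3/4},\qquad \|\widetilde z\|_{(p)}\le C_p,\qquad \E|\widetilde z_0-z_0|^2\le C\sigma^{9/4}.
\end{equation}

\subsection{Local decoding and a test for a sign error}

\begin{lemma}\label{local}
Let $L=\lceil1/\sigma\rceil$. There are signs $(s_j)_{|j|\le L}$, measurable in $(y_j)_{|j|\le2L}$, for which the following event has probability $1-O(\sigma^{N'})$ for every $N'$. We have $s\widetilde y=\pm\widetilde z$ on $[-L,L]$, with a single sign, and each of $[-L,0)$ and $[0,L)$ contains an index with $|z_j|>\sigma^{1/10}$.
\end{lemma}
\begin{proof}
See Section \ref{A3}.
\end{proof}

For the rest of this section assume $\chi(\varphi)>1$. Fix $\sigma_*\in(0,1)$ and $\eta\in(0,1/5]$ with $\chi_{\sigma_*}\ge1+5\eta$. Let $G$ be the least odd integer with $G\ge\sigma^{-6}$, and put $B=G^{\lceil3/\eta\rceil}$.

For an integer $r\ge1$, let $E_-=[-Br,-r)$, $E_+=[r,Br)$ and $E=E_-\cup E_+$. Let $p_*$ be the centered Gaussian density with covariance $\Lop(F_{\sigma_*})_E$. Let $U$ reverse the signs on $E_+$. Define
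\[
t_r(w)=\sqrt{p_*(Uw)/p_*(w)},\quad\text{clipped to }[B^{-2},B^2].
\]
Then $t_r(-w)=t_r(w)$ and $t_r(Uw)=1/t_r(w)$. A large value suggests that the two sides have inconsistent signs.

\begin{lemma}\label{test}
Let $\sigma$ be small. For every $r\ge1$ and every random sequence $w$ with $\|w-\widetilde z\|_{(2)}\le B^{-5}$, we have $\E t_r(w)\le CB^{-1-5\eta}$.
\end{lemma}
\begin{proof}
See Section \ref{A4}.
\end{proof}

\subsection{Multiscale sign decoding}\label{approach}

Put $p=30/\eta$, $d=\lceil4p/\eta\rceil$, $L_0=\lceil1/\sigma\rceil$ and $\delta_0=\sigma^N$. Given $\delta_k$, let $M_k=(GB)^{n_k+1}$ be the largest power of $GB$ not exceeding $\delta_k^{-1/50}$. Set
\[
L_{k+1}=M_kL_k,\qquad \delta_{k+1}=\delta_kM_k^{-\eta}.
\]
Thus $L_k=L_0(\delta_0/\delta_k)^{1/\eta}$. We fix $N$ large in terms of $\eta$, and then take $\sigma$ small, so that for every $k$,
\begin{equation}\label{param}
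\delta_k^{-1/100}\le M_k\le\delta_k^{-1/50},\quad n_k\ge\frac2\eta,\quad G^3\le M_k^{1/p},\quad L_{k+1}\le\delta_k^{-2/\eta},\quad \delta_0+\sum_{i\ge0}\delta_i^{1/8}\le B^{-5}.
\end{equation}
At level $k$, \emph{block $v$} is $[vL_k,(v+1)L_k)$, \emph{boundary $v$} is its left end, and \emph{window $v$} is $\{j:|j-vL_k|\le3L_k\}$.

The decoder maintains a sign sequence $s_k$, defined up to a global sign. It also keeps a weight $a_k(v)\in(0,1]$, which records its doubt about boundary $v$.

\medskip
\noindent\textbf{Approach II-C}

\textbf{Input}: the data $y$.

\textbf{Initialization}: Let $s^{(v)}$ be the signs from Lemma \ref{local}, centered at $vL_0$. On block $v$ put $s_0=\pi_vs^{(v)}$, where
\[
\pi_v\pi_{v-1}=\sgn\sum_{j\in\text{block }v-1}s^{(v)}_js^{(v-1)}_jy_j^2 .
\]
These sums are almost surely nonzero. Put $a_0(v)=\delta_0/2$.

\textbf{Recursion}: Write $M=M_k$ and $a=a_k$.

\textbf{step 1}: Put $r_i=10G(GB)^iL_k$ for $0\le i<n_k$. Let $t(v)$ be the product of the tests $t_{r_i}$, centered at $vL_k$ and applied to $s_k\widetilde y$. Put $b(v)=a(v)t(v)$.

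\textbf{step 2}: Call $v$ a \emph{flip} if $b(v)>1$ and $b(v')\le1$ for $v-G\le v'<v$. Obtain $s_{k+1}$ by multiplying $s_k$ by a sign sequence that changes exactly at the flips.

\textbf{step 3}: With $\mathcal N(V)=\{v:|v-MV|\le2M\}$, put
\begin{gather*}
u(v)=\min\Big\{b(v),\ \min_{|v'-v|\le G}\frac1{b(v')}\Big\}\le1,\\
a_{k+1}(V)=\max\Big\{\frac{\delta_{k+1}}2,\ \max_{v\in\mathcal N(V)}u(v),\ \max_{\substack{v,v'\in\mathcal N(V)\\|v-v'|>G}}a(v)a(v')\Big\}.
\end{gather*}

Note that $M^{-2}\le t(v)\le M^2$. The test $t(v)$ reads only positions whose distance from $vL_k$ is between $10GL_k$ and $ML_k/10$.

\subsection{Analysis of the recursion}

\begin{proposition}\label{induct}
Let $\sigma$ be small. For each $k$ we can write $s_k\widetilde y=\tau_kw_k$, where $\tau_k$ is a sign sequence constant on the level-$k$ blocks, so that the following holds. Call $v$ a \emph{defect} if $\tau_k$ changes at boundary $v$, and let $e_k(v)$ be the indicator of this event.

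(P1) The weight $a_k(v)$ and the products $s_k(j-1)s_k(j)$, for $j$ in block $v$, are functions of $y$ on window $v$. The indicator $e_k(v)$ is an even function of $z$ on window $v$. The restriction of $w_k$ to block $v$ is an odd function of $z$ on window $v$.

(P2) $\delta_k/2\le a_k(v)\le1$, $\ \E a_k(v)\le\delta_k$, and $\E[e_k(v)/a_k(v)]\le\delta_k$.

(P3) $\|w_k\|_{(p)}\le\delta_k^{-1/10}$ and $\|w_k-\widetilde z\|_{(2)}\le\delta_0+\sum_{i<k}\delta_i^{1/8}$.
\end{proposition}

Thus $w_k$ is the signal with some short stretches reversed, and $\tau_k$ carries the errors that still propagate.

\medskip
\begin{proof}
\emph{Level $0$.} Put $\kappa_v=\sgn\sum_{j\in\text{block }v}s_j^{(v)}y_jz_j$. On block $v$ let $w_0=\kappa_vs^{(v)}\widetilde y$ and $\tau_0=\pi_v\kappa_v$. Then (P1) holds.

Suppose that the event in Lemma \ref{local} occurs at both $v-1$ and $v$. Discarded samples contribute at most $L_0\sigma^{3/2}<\sigma^{1/5}$ to each sum defining $\kappa_{v-1}$, $\kappa_v$ and $\pi_v\pi_{v-1}$. Hence $e_0(v)=0$, and $w_0=\widetilde z$ on block $v$. The exceptional probability is smaller than every power of $\sigma$, so (P2) follows.

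On any block $J$ of any level,
\begin{equation}\label{crude}
|\langle w_k,\one_J\psi\rangle|\le\|\one_Jz\|\,\|\one_J\psi\|,\qquad \big\|\,\|\one_Jz\|\,\big\|_{2p}\le C|J|^{1/2}.
\end{equation}
H\"older's inequality and Lemma \ref{mz} now give $\|w_0-\widetilde z\|_{(p)}\le\delta_0$. With \eqref{thresh}, this proves (P3).

\emph{The next level.} Assume the claims at level $k$, and omit the index $k$ from $M,\delta,a,e$. Let $\tau'=\tau_ks_ks_{k+1}$. On each level-$(k+1)$ block, let $\tau_{k+1}$ be the majority value of $\tau'$; recall that $M$ is odd. Put $w_{k+1}=\tau_{k+1}\tau'w_k$.

The factor $\tau_{k+1}\tau'$ and the new defects depend only on nearby defects and flips, so they are even in $z$. All new quantities at $V$ depend on positions within $(2M+G+M/10+5)L_k\le3L_{k+1}$ of $VL_{k+1}$. This proves (P1).

\emph{Two estimates.} Let $t^\circ(v)$ be the test of step 1 applied to $w_k$, and put
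\[
h(v)=a(v)+e(v)/a(v).
\]
We claim that
\begin{equation}\label{key}
\E[h(v)t^\circ(v)]\le\delta M^{-1-2\eta},\qquad \E\prod_{i=1}^{l}h(v_i)\le(\delta M)^{l},
\end{equation}
where $l\le d$ and the $v_i$ are at mutual distances greater than $G$.

Measure positions from $vL_k$. Then $h(v)$ depends on $S_{-1}=\{|j|\le3L_k\}$. The $i$th factor of $t^\circ(v)$ depends on $S_i=\{r_i/2\le|j|\le2Br_i\}$. By Lemma \ref{toep}(b), $\|\one_{S_i}K\one_{S_{i'}}\|\le CG^{-|i-i'|/2}$ for $i\ne i'$. Summing this geometric series shows that \eqref{holder} applies with exponent $1+\rho$, where $\rho=C\sigma$. The same holds for the windows $v_1,\dots,v_l$.

Since $h\le3/\delta$ and $\E h\le2\delta$,
\[
\|h(v)\|_{1+\rho}\le3\delta^{1-2\rho}\le\delta M^{\eta}.
\]
Lemma \ref{test} applies to $w_k$ by (P3) and \eqref{param}. As $B^\rho\to1$, it gives
\[
\|t_{r_i}(w_k)\|_{1+\rho}\le CB^{-1-5\eta}\le(GB)^{-1-4\eta}.
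\]
The product of these $n_k\ge2/\eta$ bounds is at most $M^{-1-3\eta}$. This proves \eqref{key}.

We also record a deterministic fact. Suppose that all defects within distance $M/2$ of $v$ are within distance $2G$ of it. Then $\tau_k$ is constant on each side of the region read by $t(v)$. Consequently,
\begin{equation}\label{parity}
t(v)=\begin{cases}t^\circ(v)&\text{if the number of these defects is even},\\ 1/t^\circ(v)&\text{if it is odd}.\end{cases}
\end{equation}

\emph{The mean of the new weight.} Suppose first that there is no defect $v'$ with $G<|v'-v|\le M$. If the number of defects within $G$ of $v$ is even, then $u(v)\le b(v)=a(v)t^\circ(v)$. If it is odd, choose one such defect $v_0$. Then $u(v)\le1/b(v_0)=t^\circ(v_0)/a(v_0)$. If there is a defect with $G<|v'-v|\le M$, use $u(v)\le M^2a(v)$. In all cases,
\[
u(v)\le\sum_{|v_0-v|\le G}h(v_0)t^\circ(v_0)+M^2\sum_{G<|v'-v|\le M}h(v)h(v').
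\]
By \eqref{key} and \eqref{param},
\[
\E a_{k+1}(V)\le\tfrac12\delta_{k+1}+CG\delta M^{-2\eta}+CM^6\delta^2\le\delta_{k+1}.
\]

\emph{The new defects.} Call $v$ \emph{active} if $e(v)=1$ or $b(v)>1$. In the second case $a(v)>M^{-2}$. Hence every active $v$ satisfies
\begin{equation}\label{active}
1\le M^2h(v),\qquad 1/a(v)\le M^4h(v).
\end{equation}
Suppose that $e_{k+1}(V)=1$. If $\mathcal N(V)$ contains active $v,v'$ with $|v-v'|>G$, then $1/a_{k+1}(V)\le M^8h(v)h(v')$.

Otherwise the active points of $\mathcal N(V)$ form a set of diameter at most $G$. This set contains a point within $M$ of $MV$, because $\tau'$ is not constant on the two blocks next to $V$. So \eqref{parity} applies at each of its points. The set contains exactly one flip if $b>1$ somewhere on it, and no flip otherwise.

The total number of its defects and flips must be odd. If it were even, $\tau'$ would take one value on those two blocks, apart from at most $G$ subblocks, and the two majorities would agree. Two cases remain.

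\begin{itemize}
\item There is no flip, and the number of defects is odd. Then $b\le1$ on $\mathcal N(V)$. At a defect $v_0$ we get $u(v_0)=b(v_0)=a(v_0)/t^\circ(v_0)$.
\item There is one flip, and the number of defects is even. At a point $v_0$ maximizing $b$ on $\mathcal N(V)$ we get $1/u(v_0)=b(v_0)=a(v_0)t^\circ(v_0)$.
\end{itemize}
In both cases $1/a_{k+1}(V)\le h(v_0)t^\circ(v_0)$. Summing over all choices and using \eqref{key} gives
\[
\E\frac{e_{k+1}(V)}{a_{k+1}(V)}\le C\delta M^{-2\eta}+CM^{12}\delta^2\le\delta_{k+1}.
\]
This proves (P2).

\emph{The reversed stretches.} Let $J$ be a level-$(k+1)$ block, and put $X_J=\langle w_{k+1}-w_k,\one_J\psi\rangle$. This variable is odd in $z$, hence centered. Let $\nu$ be the number of active boundaries in the interior of $J$. On $J$, the set where $\tau_{k+1}\tau'=-1$ is a union of at most $\nu$ intervals. Therefore
\[
|X_J|\le2\nu\max_I|\langle w_k,\one_I\psi\rangle|,
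\]
where $I$ runs over the at most $M^2$ unions of consecutive subblocks of $J$. By (P3), the maximum has $L^p$ norm at most $M^{2/p}\delta^{-1/10}\|\one_J\psi\|$.

If $\nu>d(G+1)$, there are $d$ active boundaries at mutual distances greater than $G$. Thus \eqref{key} and \eqref{active} give
\[
P(\nu\ge1)\le2M^3\delta,\qquad P\big(\nu>d(G+1)\big)\le(M^4\delta)^d\le\delta^{d/2}.
\]
By \eqref{crude}, the latter event contributes at most $CL_{k+1}^{1/2}\delta^{d/(4p)}\|\one_J\psi\|\le C\|\one_J\psi\|$ to $\|X_J\|_p$. Hence
\[
\|X_J\|_p\le CGM^{2/p}\delta^{-1/10}\|\one_J\psi\|,\qquad \|X_J\|_2\le(2M^3\delta)^{1/4}\|X_J\|_p .
\]
Lemma \ref{mz} and \eqref{param} now yield
\[
\|w_{k+1}\|_{(p)}\le M^{3/p}\delta^{-1/10}=\delta_{k+1}^{-1/10},\qquad
\|w_{k+1}-w_k\|_{(2)}\le M\delta^{3/20}\le\delta^{1/8}.
\]
This proves (P3). No constant depends on $k$, so one smallness condition on $\sigma$ serves for all levels.
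\end{proof}

\subsection{Proof of Theorem \ref{main}(i)}

Fix a small $\sigma$ and let $n=\lfloor mT\rfloor$. Take the largest $k$ with $L_k\le n\delta_k^{1/4}$. Then $k\to\infty$ as $T\to\infty$, and
\[
n/L_k<M_k\delta_{k+1}^{-1/4}\le\delta_k^{-1/2}.
\]
Let $z^\sharp=s_k\widetilde y$ on the blocks whose windows lie in $[0,n)$, and let $z^\sharp=0$ elsewhere. By (P1), $z^\sharp$ can be computed up to one sign from the samples in $[0,T]$. These blocks cover all but $o(n)$ indices of $[0,n)$.

By (P2), with probability $1-O(\delta_k^{1/2})$ none of their boundaries is a defect. In that case $\zeta z^\sharp=w_k$ on all of them, for a single sign $\zeta=\zeta(z)$. The exceptional event contributes $o(n)$ to the squared error, by the Cauchy--Schwarz inequality. Apply (P3) to the coordinate vectors and use \eqref{thresh}. We get
\[
\E\|\zeta z^\sharp-\one_{[0,n)}z\|^2\le C\sigma^{9/4}n+o(n).
\]
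Take $g=\W z^\sharp$. Since $f^\perp$ is independent of $z$, \eqref{outside} gives
\[
\E\|\zeta g-f\|_{L^2[0,T]}^2=TR_0(\sigma)+\E\|\W(\zeta z^\sharp-z)\|^2_{L^2[0,T]}\le T\big(R_0(\sigma)+C\sigma^{9/4}\big)+o(T).
\]

For the lower bound, let $g$ be any estimator. Let $g_\pm$ be unit vectors of $L^2[0,T]$ in the directions of $\pm g-\W z$. Then
\[
\min_\pm\|\pm g-f\|^2\ge\|f^\perp\|^2-\langle f^\perp,g_+\rangle^2-\langle f^\perp,g_-\rangle^2 .
\]
As $g_\pm$ are independent of $f^\perp$, the right side has mean $TR_0(\sigma)-O(1)$. \hfill$\Box$

\section{Failure of PLS below the threshold}\label{neg}

Fix $\sigma>0$ with $\chi:=\chi_\sigma<1$. Constants may now depend on $\sigma$. Let $P$ be the law of $z$, and let $H=K^{-1}=\Lop(1/F_\sigma)$. Note that $\chi[1/F_\sigma]=\chi$.

\subsection{Cutting the process at two random points}

Let $\mathcal I_n$ be the family of the $n^2$ intervals $I=[x_1,x_2)$ with $-3n<x_1\le-2n$ and $2n<x_2\le3n$. For $I\in\mathcal I_n$, define the finite rank operator
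\[
A^I=\one_IH\one_{I^c}+\one_{I^c}H\one_I .
\]
Let $Q_I$ be the centered Gaussian law with inverse covariance $H-A^I=H_I\oplus H_{I^c}$. These operators are bounded above and below, uniformly in $I$. The law $Q_I$ is invariant under reversing the signs on $I$. Its density with respect to $P$ is
\begin{equation}\label{density}
Z_I=(\det H_I\det K_I)^{1/2}\exp\big(\tfrac12\langle z,A^Iz\rangle\big).
\end{equation}
To check the constant, condition on $z_{I^c}$ under $P$. Then $z_I$ has covariance $H_I^{-1}$ and some mean $\mu$, and the exponent equals $-\langle z_I,H_I\mu\rangle$. The conditional mean of the exponential is $\exp(-\frac12\langle\mu,H_I\mu\rangle)$. Since $\mu$ has covariance $K_I-H_I^{-1}$, its full mean is $\det(H_IK_I)^{-1/2}$.

The next lemma says that the cuts cannot be reliably detected when their positions are unknown.

\begin{lemma}\label{ui}
The variables $\overline Z_n=n^{-2}\sum_{I\in\mathcal I_n}Z_I$ are uniformly integrable under $P$.
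\end{lemma}
\begin{proof}
\emph{Entropy away from the cuts.} Under $Q_I$, the exponent in \eqref{density} has mean zero. By Lemma \ref{toep}(a), the relative entropy of $Q_I$ with respect to $P$ is $2\chi\log n+O(1)$.

Take radii $r_1,r_2\in\{0,1,2,4,8,\dots\}\cap[0,n]$, and put
\[
J_i=[x_i-r_i,x_i+r_i),\qquad J=J_1\cup J_2,\qquad \lambda=\sum_{i=1}^2\log\frac{2n}{1+r_i}.
\]
Let $\mathcal G$ be the $\sigma$-field generated by $z_{J^c}$. Put $Z_I^{\mathcal G}=\E_P[Z_I\mid\mathcal G]$ and $D=\E_{Q_I}\log Z_I^{\mathcal G}$.

Given $\mathcal G$, the vector $z_J$ has inverse covariance $H_J$ under $P$, and $H_{J\cap I}\oplus H_{J\setminus I}$ under $Q_I$. In the formula for the relative entropy of these two Gaussian laws, the trace term cancels the dimension term, and the term from the means is nonnegative. So this conditional relative entropy is at least
\[
\frac12\log\frac{\det H_{J\cap I}\,\det H_{J\setminus I}}{\det H_J}=\chi\sum_{i=1}^2\log(1+r_i)+O(1).
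\]
For the equality, delete the entries linking $J_1$ to $J_2$. By Lemma \ref{toep}(b), this changes each log determinant by $O(1)$. Then apply Lemma \ref{toep}(a). The chain rule for relative entropy now gives
\begin{equation}\label{ent}
D\le\chi\lambda+C .
\end{equation}

\emph{Truncation.} On $\mathcal G$, the covariances of $Q_I$ and $P$ differ by an operator of finite rank. Their relative eigenvalues $\mu_l$ lie in a fixed compact subset of $(0,\infty)$, and $D=\frac12\sum_l(\mu_l-1-\log\mu_l)$. For small $\epsilon>0$,
\[
\log\E_{Q_I}(Z_I^{\mathcal G})^\epsilon=-\frac12\sum_l\big[\epsilon\log\mu_l+\log(1-\epsilon(\mu_l-1))\big]\le\epsilon(1+C\epsilon)D .
\]
Fix $\chi'\in(\chi,1)$, and choose $\epsilon$ with $(1+C\epsilon)\chi<\chi'$. By \eqref{ent} and Markov's inequality, for $t\ge1$,
\[
Q_I\big(Z_I^{\mathcal G}>te^{\chi'\lambda}\big)\le Ct^{-\epsilon}e^{-c\lambda}.
\]
Let $\mathcal A_I$ be the event that $Z_I^{\mathcal G}\le te^{\chi'\lambda}$ for all allowed $r_1,r_2$. Summing over the dyadic radii gives $Q_I(\mathcal A_I^c)\le Ct^{-\epsilon}$.

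\emph{Second moment.} Let $I'=[x_1',x_2')\in\mathcal I_n$. Choose $r_i$ to be the largest allowed radius with $\Gamma r_i\le|x_i-x_i'|$, where $\Gamma$ is a large constant. Let $S(z)$ be the part of $\frac12\langle z,A^{I'}z\rangle$ that involves a coordinate in $J$. Then $Z_{I'}e^{-S}$ is $\mathcal G$-measurable.

Each nonempty $J_i$ lies in one of $I'$ and its complement, at distance at least $\Gamma r_i/2$ from the other. By Lemma \ref{toep}(b), the matrix of $S$ has trace norm at most $C\Gamma^{-1/2}$. Conditioning on $\mathcal G$, we obtain
\begin{align*}
\E_P[Z_I\one_{\mathcal A_I}Z_{I'}]
&\le\E_P\Big[Z_I^{\mathcal G}\,\one\{Z_I^{\mathcal G}\le te^{\chi'\lambda}\}\,Z_{I'}e^{-S}\,\E_{Q_I}[e^{S}\mid\mathcal G]\Big]\\
&\le te^{\chi'\lambda}\,\E\,e^{S(X')-S(X)} .
\end{align*}
Here $X$ has law $Q_{I'}$, and $X'$ is obtained from $X$ by resampling its $J$-coordinates from $Q_I(\cdot\mid\mathcal G)$.

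The conditional mean is a uniformly bounded linear map. Hence both $X$ and $X'$ are centered Gaussian, with covariance at most a constant $C_0$ independent of $\Gamma$. For such a vector, $\E e^{\langle X,AX\rangle}\le(1-2C_0\|A\|_1)^{-1/2}$ when $2C_0\|A\|_1<1$. For large $\Gamma$, the Cauchy--Schwarz inequality therefore bounds the last expectation by $2$. Since $\chi'<1$,
\[
\E_P\Big(n^{-2}\sum_IZ_I\one_{\mathcal A_I}\Big)^2\le\frac{Ct}{n^4}\sum_{I,I'}\prod_{i=1}^2\Big(\frac{n}{1+|x_i-x_i'|}\Big)^{\chi'}\le Ct .
\]
The remaining part of $\overline Z_n$ has mean at most $Ct^{-\epsilon}$. Since $t$ is arbitrary, the lemma follows.
\end{proof}

\subsection{Proof of Theorem \ref{main}(ii)}

Let $z'$ be a replica of $z$ given all the data $y$. Weight the joint law of $(z,z')$ by $Z_I(z)$. Under the new law, $z$ has law $Q_I$, and $z'$ is still drawn from $P(\cdot\mid y)$.

Reversing $z$ on $I$ preserves both $Q_I$ and $y$, so it preserves this joint law. It reverses $q_n$ and leaves $q_n'$ unchanged. Averaging over $I$ gives
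\[
\E\big[\overline Z_n\tanh(q_n)\tanh(q_n')\big]=0 .
\]
Since $q_n,q_n'\to q$ in probability, Lemma \ref{ui} implies $\E[\overline Z_n\tanh^2q]\to0$.

The variable $\E[\tanh^2q\mid z]$ is invariant under shifts. It is constant, because a stationary Gaussian sequence with a spectral density is ergodic. As $\overline Z_n$ is a function of $z$ with mean one, $\E[\overline Z_n\tanh^2q]=\E\tanh^2q$. Thus $q=0$ almost surely. Lemma \ref{overlap}, with $\xi=z$ and the Wiener filter $\W$, shows that PLS fails.

Finally, if $\chi(\varphi)\le1$, then $\chi_\sigma<1$ for every $\sigma>0$. \hfill$\Box$

\section{Conclusion}\label{conc}

For Gaussian signals from a bounded compactly supported generator, no decoder keeps the sign or phase along an arbitrarily long noisy record (Theorem \ref{nogo}). For real admissible generators and the data \eqref{data}, this is possible at small noise exactly when $\chi(\varphi)>1$. The missing signs then cost nothing to leading order (Theorem \ref{main}).

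The threshold is proved for regular sampling above twice the Nyquist rate. We have not proved it for the random sampling patterns of \cite{LS}. When $\chi(\varphi)>1$, we also do not locate the exact noise level at which recovery begins, and the value of $\sigma_0$ given by our proof is very small.

\section{Appendix}

\subsection{Proof of Lemma \ref{toep}}\label{A1}

(a) Write $\log F=V+V_0$, where $V_0$ is a real linear combination of translated sawtooth functions and $V$ is continuous and piecewise $C^2$. Then $e^{V_0}$ is a product of pure Fisher--Hartwig jump factors. Their parameters $\beta_\nu$ are purely imaginary, with $|\beta_\nu|=|\log(F(\omega_\nu+)/F(\omega_\nu-))|/2\pi$. For such symbols, Basor's theorem \cite{Ba} (see also \cite{DIK}) states that
\[
\det\Lop(e^{V_0})_J\sim C\,e^{|J|\int V_0}\,|J|^{-\sum_\nu\beta_\nu^2},\qquad C\ne0 .
\]
The jumps come in pairs $\pm\omega_\nu$, so $-\sum\beta_\nu^2=2\chi[F]$.

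Put $F^t=e^{V_0+tV}$ for $0\le t\le1$. Then
\begin{align*}
\frac d{dt}\log\det\Lop(F^t)_J&=\operatorname{tr}\big(\Lop(F^t)_J^{-1}\Lop(F^tV)_J\big)\\
&=|J|\int V+\operatorname{tr}\big(\Lop(F^t)_J^{-1}\one_J\Lop(F^t)\one_{J^c}\Lop(V)\one_J\big).
\end{align*}
The Fourier coefficients of $V$ are $O(k^{-2})$. Summing the norms of the columns gives $\|\one_{J^c}\Lop(V)\one_J\|_1\le C\sum_{k\ge1}k^{-3/2}$. So the last trace is $O(1)$, and integration in $t$ proves (a).

(b) Two integrations by parts give $\widehat F(k)=k^{-1}\sum_\nu\gamma_\nu e^{-2\pi ik\omega_\nu}+O(k^{-2})$. Summing row norms, the remainder contributes at most $C|J|D^{-3/2}$ to the trace norm. The exponential factors act as diagonal unitary matrices. If $u_0$ is the center of $J$, then for $u\in J$ and $v\in E$,
\[
\frac1{v-u}=\sum_{l\ge0}\frac{(u-u_0)^l}{(v-u_0)^{l+1}} .
\]
The $l$th term has rank one and norm at most $C2^{-l}(|J|/D)^{1/2}$. This proves (b). \hfill$\Box$

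\subsection{Proof of Lemma \ref{mz}}\label{A2}

Split $v$ into residue classes modulo $7$, so that the windows are disjoint. Put $Y_v=\E[X_v\mid f]$. Given $f$, the variables $X_v-Y_v$ are independent and centered. The Marcinkiewicz--Zygmund and Minkowski inequalities bound the $L^p$ norm of their sum by $C_p(\sum\|X_v\|_p^2)^{1/2}$.

Each $Y_v$ is a smooth function of the noiseless samples in its window. Differentiating the Gaussian kernel gives $|\nabla Y_v|^2\le\sigma^{-2}\E[X_v^2\mid f]$. The gradients have disjoint supports, and the noiseless samples have bounded covariance. The Gaussian Poincar\'e inequality $\|Y-\E Y\|_p\le C_p\|\,|\nabla Y|\,\|_p$ \cite{Pi} therefore gives
\[
\Big\|\sum_vY_v\Big\|_p\le C_p\Big\|\Big(\sum_v|\nabla Y_v|^2\Big)^{1/2}\Big\|_p\le C_p\sigma^{-1}\Big(\sum_v\|X_v\|_p^2\Big)^{1/2}.
\]
\hfill$\Box$

\subsection{Proof of Lemma \ref{local}}\label{A3}

Let $\epsilon=1/100$. Call a real continuous function $g$ \emph{consistent} if its spectrum lies in $[-1/2,1/2]$ and
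\[
|g(x)|\le\sigma^{-\epsilon}(1+\sigma|x|)\quad(x\in\R),\qquad \big||g(j/m)|-y_j\big|\le\sigma^{1-\epsilon}\quad(|j|\le2L).
\]
Output the first sign vector $s$ such that some consistent $g$ has $s_jg(j/m)\ge0$ for $|j|\le L$. If there is none, output all ones. The functions obeying the spectral and growth conditions form a compact family under locally uniform convergence, so this rule is measurable.

Fix an integer $\nu$. Outside an event of probability $O(\sigma^{\epsilon\nu-1})$, the following three statements hold.
\begin{itemize}
\item The signal $f$ satisfies the growth bound above.
\item $|\sigma\varepsilon_j|\le\sigma^{1-\epsilon}$ for $|j|\le2L$.
\item Every $\nu$ consecutive indices in $[-L,L]$ include one with $|f(j/m)|>\sigma^\epsilon$.
\end{itemize}
The first two follow from Gaussian tail bounds, applied to the supremum of $f$ on unit intervals and to the noise. The third holds because $\nu$ consecutive samples of $f$ have a bounded joint density. Assume these statements. Then $f$ is consistent, so the output $s$ comes from a consistent $g$.

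The function $h=f^2-g^2$ has spectrum in $[-1,1]$ and at most quadratic growth. Since $m>2$, we have $h(x)=\sum_jh(j/m)\Psi(x-j/m)$ for a fixed Schwartz function $\Psi$. Hence $|h(x)|\le C\sigma^{1-2\epsilon}$ for $|x|\le L/m$.

Convolution with a fixed bandlimited Schwartz function reproduces $f$ and $g$. Their $l$th derivatives on this interval are therefore at most $C^{l+1}\sigma^{-\epsilon}$. Let $I\subset[-L/m,L/m]$ be spanned by $2\nu$ consecutive sample points. On $I$, both $f\pm g$ are within $\sigma^2$ of their Taylor polynomials of some degree $l=o(\log(1/\sigma))$. Polynomials of degree at most $l$ satisfy Kneser's inequality $\|P_1\|_I\|P_2\|_I\le C^l\|P_1P_2\|_I$ in the supremum norm \cite[Section 5.3]{BE}. For small $\sigma$ it follows that
\[
\|f-g\|_I\,\|f+g\|_I\le\sigma^{1-3\epsilon}.
\]
The larger factor exceeds $\sigma^\epsilon$, so the smaller is at most $\sigma^{1-4\epsilon}$.

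Two successive intervals $I$ share a point with $|f|>\sigma^\epsilon$. Hence the same factor is small on all of them. So for one sign $\zeta$ we have $|g(j/m)-\zeta z_j|\le2\sigma^{1-4\epsilon}<\sigma^{3/4}$ for all $|j|\le L$. This gives $s\widetilde y=\zeta\widetilde z$. The last two statements above supply the required large samples. Taking $\nu$ large completes the proof. \hfill$\Box$

\subsection{Proof of Lemma \ref{test}}\label{A4}

Let $K^*=\Lop(F_{\sigma_*})$ and $H^*=(K^*)^{-1}$. Before clipping, $t_r(w)=e^{\ell(w)}$, where
\[
\ell(w)=\langle w,Aw\rangle,\qquad A=\one_{E_-}(K_E^*)^{-1}\one_{E_+}.
\]
Block inversion gives $\|A\|_1\le C\|\one_{E_-}K^*\one_{E_+}\|_1$. Split $E_+$ into dyadic intervals and use Lemma \ref{toep}(b). We get $\|A\|_1\le C\log B$.

For $\sigma\le\sigma_*$, add independent white noise to $z$ to obtain $z^*$ with covariance $K^*$. Since $A$ has zero diagonal, $\E[\ell(z^*)\mid z]=\ell(z)$. By Jensen's inequality and a Gaussian integration,
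\[
\E e^{\ell(z)}\le\E e^{\ell(z^*)}=\int\sqrt{p_*(w)p_*(Uw)}\,dw=\Big(\frac{\det K_E^*}{\det K^*_{E_-}\det K^*_{E_+}}\Big)^{1/2}.
\]
Let $J=[-r,r)$. The conditional covariance of $z_J^*$ given $z_E^*$ is at least its conditional covariance given $z^*_{J^c}$, which is $(H_J^*)^{-1}$. Hence $\det K_E^*\le\det K^*_{E\cup J}\det H_J^*$. All the determinants now belong to intervals. When Lemma \ref{toep}(a) is applied, the linear terms cancel, and
\[
\E e^{\ell(z)}\le CB^{-\chi_{\sigma_*}}\le CB^{-1-5\eta},
\]
uniformly in $r$.

Expanding $A$ in singular vectors gives, for any random sequences $w,w'$ and any $l\ge1$,
\[
\|\ell(w)-\ell(w')\|_l\le\|A\|_1\,\|w-w'\|_{(2l)}\big(\|w\|_{(2l)}+\|w'\|_{(2l)}\big).
\]
Apply this first to $\widetilde z$ and $z$. Use \eqref{thresh} and a large fixed $l$, recalling that $B$ is at most a fixed power of $1/\sigma$. Markov's inequality gives $P(|\ell(\widetilde z)-\ell(z)|>1)\le B^{-4}$. Next apply it to $w$ and $\widetilde z$ with $l=1$. This gives $P(|\ell(w)-\ell(\widetilde z)|>1)\le CB^{-5}\log B\le B^{-4}$. Therefore
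\[
\E t_r(w)\le e^2\,\E e^{\ell(z)}+B^{-2}+2B^2B^{-4}\le CB^{-1-5\eta}.
\]
\hfill$\Box$

\end{document}
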